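# Rival Opinion Seeding: Equilibrium Guarantees at Consensus and Best Responses Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network influence game of Johnson, George and D'Souza, $m$ players with budgets $b_1\ge\dots\ge b_m$ seed opinions that spread by averaging. Their paper asserts that a pure Nash equilibrium always exists at consensus, and it gives a $(1-1/e)$-approximate best response. We show that the first assertion is false, and we determine the budgets for which it holds whenever $m\notin\{3,4,5\}$. For $m=2$ the condition is $b_1=b_2$. For $m\ge6$ it is $b_2=1$ and $m\ge2b_1$. Equal budgets are settled for every $m$, and a $9/7$-approximate pure equilibrium exists at consensus for all budgets. We then improve the approximation. If unseeded nodes start with opinion $0<\varepsilon\le1/(2m)$ of each player, a randomized algorithm achieves the ratio $1-1/e+\Omega(\varepsilon^{1/3}+\sqrt{m\varepsilon})$ on every network, in time polynomial in the input size, the horizon and $1/\varepsilon$. Improving the order of this gain is Unique-Games-hard.

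## 1 Introduction

People revise their views in the light of what their acquaintances think, so a campaign that persuades a few individuals may move many others. The *influence maximization problem* [13] asks which individuals to persuade. When several campaigns run at once the problem becomes a game; see, for example, [4, 9, 10, 11]. The basic questions are then whether stable choices of seeds exist, and how well a campaign can reply to its rivals.

Johnson, George and D'Souza [12] posed these questions for DeGroot's averaging dynamic [6]. In their *network influence game* (NIG), a player's utility is its average share of the nodes' final opinions. They state two positive results. Their Proposition 1 says that a pure equilibrium exists whenever the dynamic reaches consensus. Their Proposition 4 says that utilities are monotone and submodular, which gives a greedy $(1-1/e)$-approximate best response. We know of no later improvement of either statement for this game.

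Here we replace both by sharp statements. The equilibrium guarantee already fails on a triangle. We prove that it holds for two families of budgets, and that there are no others when $m=2$, when $m\ge6$, when all budgets are equal, or when $b_2=1$. For best responses we obtain the ratio

$$1-\frac1e+\Theta\big(\varepsilon^{1/3}+\sqrt{m\varepsilon}\big),$$

where $0<\varepsilon\le1/(2m)$ is the model's constant background opinion and the implied constants are absolute. The algorithm is unconditional, and the matching hardness is a reduction from Unique Games.

Section 2 recalls the model. Section 3 contains the classification of budgets and an approximate equilibrium guarantee for all budgets at consensus. Section 4 treats best responses. Section 5 compares the results with earlier work and lists open questions.

## 2 Model

There are $m\ge2$ players with integer budgets $b_1\ge\dots\ge b_m\ge1$. The network is a strongly connected digraph on a set $V$ of $n$ nodes. Its edge weights $w(u,v)$ are positive, and the weights entering each node sum to one. We allow loops, but Section 3.2 shows that the counterexamples do not depend on them.

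Player $i$ chooses a set $s_i\subseteq V$ of at most $b_i$ seeds, and is said to *hold* these nodes. The *load* $m_v$ is the number of holders of $v$. A seeded node starts with opinion $x_i^v(0)=1/m_v$ of each holder and $0$ of the other players. An unseeded node starts with opinion $\varepsilon$ of every player. Throughout, $0<\varepsilon\le1/(2m)$; the assumption in [12] is $0<\varepsilon\ll1/m$.

For a parameter $0<\alpha<1$, let $\Gamma$ be the stochastic matrix with entries

$$\Gamma_{vu}=(1-\alpha)\mathbf 1[u=v]+\alpha w(u,v).$$

After $T$ steps the opinions of player $i$ are $\mathbf x_i(T)=\Gamma^T\mathbf x_i(0)$, and its utility is

$$\pi_i(s)=\frac1n\sum_{v\in V}\frac{x_i^v(T)}{\sum_jx_j^v(T)}.$$

### 2.1 Influence

Fix a node $v$, and let $c=(c_u)$ be row $v$ of $\Gamma^T$. Put

$$\eta=\frac{\varepsilon}{1-m\varepsilon},\qquad R_i=\sum_{u\in s_i}\frac{c_u}{m_u},\qquad C=\sum_iR_i,\qquad D=C+m\eta.$$

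Player $i$'s share of the final opinion at $v$ is

$$\frac{R_i+\varepsilon(1-C)}{C+m\varepsilon(1-C)}=(1+m\eta)p_i-\eta,\qquad\text{where }p_i=\frac{R_i+\eta}{D}.\tag{1}$$

As $T\to\infty$, all rows of $\Gamma^T$ converge to the same positive probability vector $c$. In the *consensus game* every row is replaced by this vector, and we call $c_u$ the *weight* of $u$. This is exactly the NIG whenever consensus has been reached. By (1), player $i$ then maximizes $p_i$.

**Lemma 1.** *Every positive probability vector $c$ is the weight vector of a network that, for a suitable $\alpha$, reaches consensus in one step. If $\max_uc_u<1/2$, it is also the weight vector of a loopless network, for every $\alpha$.*

*Proof.* For the first claim take $1-\alpha=\frac12\min_uc_u$ and $w(u,v)=(c_u-(1-\alpha)\mathbf 1[u=v])/\alpha$. Every row of $\Gamma$ is then $c$.

For the second, divide a circle of length one into arcs $I_u$ of lengths $c_u$. Choose an irrational $\theta$ between $\max c_u$ and $1/2$, and put $w(u,v)=|(I_v+\theta)\cap I_u|/c_v$. There are no loops, and $c$ is stationary. Ergodicity of the rotation gives strong connectivity. ∎

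## 3 On the Existence of Pure Nash Equilibrium

All equilibria below are pure. Call a budget profile *safe* if the consensus game with those budgets has an equilibrium for every network and every $\varepsilon$.

Proposition 1 of [12] asserts that every profile is safe. Consider, however, a bidirected triangle with edge weights $1/2$ and $\alpha=2/3$, which reaches consensus in one step. Let the budgets be $(2,1)$. As $\varepsilon\to0$, player 1 earns $3/4$ if the seed sets overlap and $2/3$ if they do not. So player 1 always wants to overlap, and player 2 always wants to escape. The proof sketch in [12] misses that a player can gain by reducing the denominator $D$.

### 3.1 At Consensus

Write $q_i=1-p_i$. At a given profile, define the *value* of a node $v$ to player $i$ as

- $q_ic_v$, if no other player holds $v$;
- $c_v/(k+1)$, if $k\ge1$ other players hold $v$.

The next lemma is the usual linearization of a ratio objective [7].

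**Lemma 2.** *A strategy is a best response if and only if it consists of $\min\{b_i,n\}$ nodes of highest value. Exchanging a seed for a node of strictly higher value is a strict improvement.*

*Proof.* Keep $p_i$ at its current value. A deviation with new quantities $R_i'$ and $D'$ is improving exactly when $R_i'+\eta-p_iD'>0$. This expression is zero at the current strategy. Up to a constant, it is the sum of the values of the chosen nodes, and all values are positive. ∎

**Proposition 1.** *A budget profile is safe if*

1. *$m=2$ and $b_1=b_2$, or*
2. *$b_2=1$ and $m\ge2b_1$.*

*Proof.* Number the nodes so that $c_1\ge\dots\ge c_n$, and let $b=\min\{b_1,n\}$. In the first case let both players hold $\{1,\dots,b\}$. Every node $v$ then has value $c_v/2$, so this is an equilibrium.

In the second case give $\{1,\dots,b\}$ to player 1, and call the other players *small*. The *offer* of node $v$ is $c_v/\max\{2,m_v+1\}$, and $\sigma$ denotes the largest current offer. Insert the small players one at a time at a node with the largest offer, taking the lowest index in a tie.

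Then repeat the following step. Among nodes of load at least two, choose $u$ minimizing $y=c_u/m_u$, taking the highest index in a tie. Let $i$ be a small holder of $u$, and let $w$ be the first unseeded node. If $q_ic_w>y$, move $i$ to $w$. Stop if this inequality fails, or if $u$ or $w$ does not exist. Each move seeds a new node, so the process ends.

The tie rules keep the loads nonincreasing in the node index. We claim that after the insertions, and after every move,

$$\text{each small player's seed has value at least }\sigma.\tag{2}$$

Offers never rise during the insertions. So, when these end, every node $v$ with a small holder satisfies $c_v/\max\{2,m_v\}\ge\sigma$. A small player $j$ alone at $v$ has $q_j\ge1/2$, because $D\ge c_1+c_v+m\eta$. This gives (2).

After a move the largest offer is $y$, and every shared seed still has value at least $y$. Put $D'=D+c_w$. A small player alone at $v$ has value $c_v(D'-\eta-c_v)/D'$. For $v=w$ this exceeds $y$, since

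$$c_w(D'-\eta-c_w)-yD'=D(q_ic_w-y)>0.$$

For $v\ne w$ it is at least as large, since $c_v\ge c_w$ and $c_v+c_w\le D'-\eta$. Thus (2) is preserved.

Consider the final profile. By (2), no small player prefers another seeded node. A lone small player does not prefer an unseeded node, which is no heavier than its own. Nor does a sharing small player $j$: it has $R_j\ge y$ and $q_j\le q_i$, so the stopping rule applies.

For player 1 we compare a node $u\le b$ with a node $v>b$. If $u$ is shared with a small player $j$, then $q_1\le q_j$. Hence $v$ is worth no more to player 1 than to $j$, who does not prefer it to $u$. If $m_u=1$, then $m_v\le1$, and the case $m_v=0$ is immediate.

Suppose $m_u=m_v=1$. Every small player has $R_j\ge\sigma$, and every node held by player 1 alone has weight at most $2\sigma$. Match each shared seed of player 1 to one of its small holders. Match each of its unshared seeds other than $u$ to two further small players. This needs at most $2(b-1)\le m-2$ players, so the holder of $v$ need not be used. Therefore $R_1-c_u\le(C-R_1)-c_v$. It follows that $q_1\ge\frac12-\frac{c_u-c_v}{2D}$. As $c_u\le D$, we get $q_1c_u\ge c_v/2$, as required. ∎

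The main result of this section is the converse.

**Proposition 2.** *Suppose that $m=2$, or $m\ge6$, or all budgets are equal, or $b_2=1$. Then the profiles in Proposition 1 are the only safe ones. For every other such profile and every sufficiently small $\varepsilon$, some consensus game with all weights below $1/2$ has no equilibrium.*

*Proof.* By Lemma 1 it suffices to specify weights. Multiplying all weights and $\eta$ by a common factor does not change $p_i$, so we need not normalize. In all our examples $n>b_1$, so an equilibrium would use all budgets in full.

**Two players with $b_1>b_2$.** Take $n>b_1$ nodes of equal weight. Then $R_1>R_2$, so $q_1<1/2<q_2$. Player 1 has an unshared seed. If player 2 also has one, player 1 gains by moving there. Otherwise $s_2\subseteq s_1$, and player 2 gains by moving to an unseeded node.

**One large player: $b_2=1$ and $3\le m<2b_1$.** Put $b=b_1$. Take $b-1$ *heavy* nodes of weight $x=2-2/(2b-1)$ and $b+m$ nodes of weight one. We show that at $\eta=0$ every profile with full budgets admits a strictly improving exchange. These finitely many strict inequalities persist for small $\eta$. Note that player 1 holds a unit node, and that $(b-1)x+1>2b-2$.

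Suppose a player $j\ge2$ shares a node. Then $R_j\le x/2$ and $q_j>1/2$, so $j$ prefers any unseeded heavy node. If all heavy nodes are seeded, then $D>2b-2$. In that case $q_j>1-x/(4b-4)=x/2$, and $j$ prefers an unseeded unit node.

Now suppose no node is shared. Player 1 would move to any unseeded heavy node, so assume all are seeded. If player 1 holds them all, then $R_1>2b-2\ge m-1$. Hence $q_1<1/2$, and player 1 prefers a rival's unit node to its own. Otherwise a rival holds a heavy node. We have $D<4b-3$, so $p_1>b/(4b-3)\ge1/(2b-1)$. This says $q_1<x/2$, and player 1 prefers that heavy node to its unit node.

**A common setting for the remaining cases.** Let $m\ge3$ and $q=1-1/m$. We work with $\eta$ rescaled to a large number $H$. We use a few special nodes of weight at most $m-1$, and more unit nodes than the total budget. This can be realized for any given $\varepsilon$: add nodes of weight at most $1/4$ until the total weight is $H/\eta$, and normalize.

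As $H\to\infty$, the seeded weight $C$ stays bounded, so $q_i=q+O(1/H)$. An unseeded unit node is always available. In an equilibrium every seed therefore has value at least $q-O(1/H)$. Since $q\ge2/3$, the added light nodes are unused and no unit node is shared.

A counterexample of this kind that works for all large $H$ extends to the budgets $b_i+t$, for any integer $t\ge0$. Indeed, add $t$ nodes of weight $m^2$. Their values exceed all other values, so in an equilibrium everyone holds all of them. What remains is the original game with $H$ increased by $tm$.

**Equal budgets $b\ge2$, with $m\ge3$.** We may assume $b=2$. Let $\gamma=1/m^2$. The special nodes are $Y_1$ and $Y_2$, of weight $(m-1)y$, and $Z$, of weight $1+\gamma$. Here $y\in(0,1)$ solves

$$H+2y-(1-y)\big(mH+2(m-1)y+2+\gamma\big)=-\gamma/2.$$

A solution exists by continuity, and $y=q+O(1/H)$.

Suppose there is an equilibrium. The lower bound on values shows that $Z$ has load at most one and each $Y$-node has load at most $m-1$. Some player thus holds a unit node, so $Z$ is seeded. If a $Y$-node had three non-holders, one of them would hold a unit node and would prefer that $Y$-node. Each $Y$-node therefore has load $m-2$ or $m-1$.

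Let $h$ be the number of $Y$-nodes of load $m-1$. There are $4-h$ seeds outside the $Y$-nodes, so

$$D(y-q_i)=-\gamma/2+R_i-2y-(2-h)(1-y).\tag{3}$$

If (3) is negative, player $i$ prefers an unseeded unit node to holding a $Y$-node of load $m-1$. If it is positive, $i$ prefers joining a $Y$-node of load $m-2$ to holding a unit node.

- If $h=2$, some player holds both $Y$-nodes. It has $R_i=2y$, so (3) is negative and it moves.
- If $h=1$, let $Y_2$ have load $m-2$. One of its two non-holders does not hold $Z$. If that player holds $Y_1$ and a unit node, (3) equals $-\gamma/2$. If it holds two unit nodes, (3) equals $1-y-\gamma/2>0$. Either way it moves.
- If $h=0$, three unit nodes are seeded, so some player holds exactly one. Its other seed contributes at least $1+\gamma$, because $(m-1)y/(m-2)\to1+1/(m(m-2))$. So (3) is positive, and it moves to a $Y$-node that it does not hold.

Hence there is no equilibrium.

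**Unequal budgets, with $m\ge6$ and $b_2\ge2$.** We use two special nodes, $X$ of *type* $j$ and $Y$ of *type* $k$, chosen from the following table.

| Row | Budgets | $(j,k)$ |
|---|---|---|
| I | $b_{m-2}>b_{m-1}>b_m$ | $(m-2,\ m-1)$ |
| II | $b_{m-2}=b_{m-1}>b_m$ | $(2,\ m-1)$ |
| III | $b_{m-1}=b_m$, and $b_{a-1}=b_a>b_m$ for some $a$ | $(a,\ m-1)$ |
| IV | $b_{m-1}=b_m$, and there is no such $a$ | $(2,\ 3)$ |

In row III we may assume $b_m=1$, by the extension above. In row IV we have $b_1>b_2$. In every row $2\le j<k\le m-1$ and $b_j\ge2$.

A special node of type $r$ and load $1\le\ell\le r$ gives a *bonus* of $(r-\ell)(m-1-\ell)/\ell$ to each holder, and of $\ell-r+1$ to each non-holder. Call the node *full* if $\ell=r$, and put $\beta_r=(m-r)/(r-1)$. The bonuses are as follows.

| Load | Holder | Non-holder |
|---|---|---|
| $r$ | $0$ | $1$ |
| $r-1$ | $\beta_r$ | $0$ |
| less than $r-1$ | more than $\beta_r$ | negative |

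The *score* $z_i$ is $mb_i$ plus player $i$'s two bonuses. Choose thresholds, different from all of the finitely many possible scores, with

$$mb_j+\tfrac23\beta_k<t_X<mb_j+\beta_k,\qquad mb_k+\tfrac23<t_Y<mb_k+1.$$

Let $z_0=\sum_ib_i+2-(j+k)/m$. Give the special node $N$ of type $r$ the weight

$$c_N=r\Big(q-\frac{t_N-z_0}{m^2H}\Big).$$

Suppose there is an equilibrium. No special node has load above its type, by the lower bound on values. If a node of type $r$ has load at most $r-2$, every non-holder prefers it to a unit node. A non-holder with budget at least two does hold a unit node. Since $b_j\ge2$, it follows that $X$ has load $j-1$ or $j$, and that $Y$ is seeded.

Substituting the weights gives $mR_i-C=z_i-z_0+O(1/H)$. Hence

$$q_i=q-\frac{mR_i-C}{mD}=q-\frac{z_i-z_0}{m^2H}+O(H^{-2}).$$

Comparing $q_i$ with $c_N/r$ gives two rules for large $H$.

- **(A)** If $N$ is full, each of its holders has $z_i>t_N$.
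- **(B)** If $N$ is not full and a non-holder $i$ holds a unit node, then $N$ has load $r-1$ and $z_i<t_N$.

*Case 1: $Y$ is not full.* We first show that at least $j$ holders of $Y$ have budget at least $b_j$. If $b_j>b_k$, players $1,\dots,j$ all hold $Y$, since otherwise (B) would give $mb_j\le z_i<t_Y$. If $b_j=b_k$, then $j=2$ and $b_k\ge2$, so $Y$ has load $k-1$ by (B). In row II this gives $m-2$ holders, and only player $m$ has budget below $b_2$. In row IV it gives two holders, and $b_2=b_3$ forces $b_2=b_m$.

These $j$ players have scores at least $mb_j+\beta_k>t_X$. By (B), $X$ is full.

Now take a player $i\le k$ who does not hold $Y$. If $i$ holds $X$, then $t_X<z_i\le mb_i$, so $b_i>b_j$. If not, $i$ receives the bonus $1$ from $X$. In both cases $i$ holds a unit node. So $Y$ has load $k-1$, and $z_i\ge mb_k+1>t_Y$. This contradicts (B).

*Case 2: both nodes are full.* A holder of $X$ has score $mb_i$ if it holds $Y$, and $mb_i+1$ otherwise. We find one that violates (A).

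In rows I and II, player $m$ cannot hold $Y$ by (A), so all other players do. Some holder of $X$ has index at least $j$, and its score is at most $mb_j$. In row III, at least two holders of $X$ have budget at most $b_j$, and one of them holds $Y$. In row IV, a holder other than player 1 has score at most $mb_2+1$. This is below $t_X$, because $\beta_3\ge3/2$.

*Case 3: $Y$ is full and $X$ has load $j-1$.* Let $P$ be the set of holders of $Y$ with budget at most $b_k$. It is nonempty. By (A), every member of $P$ also holds $X$, and $\beta_j>2/3$.

In row I this fails because $\beta_j=2/(m-3)\le2/3$. In row II, $|P|\ge2$ while $X$ has one holder. In row III, the members of $P$ have budget one. In row IV, (B) makes player 1 the only holder of $X$, and $1\notin P$.

All cases are impossible, which completes the proof. ∎

An approximate form of the guarantee does hold for all budgets.

**Proposition 3.** *Every consensus game has a profile at which no player can multiply its utility by more than $9/7$ by deviating.*

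*Proof.* Let $\mu=7/9$. Consider the congestion game with the same strategies in which node $v$ pays $\mu(1-\varepsilon)c_v$ to a sole holder, and $c_v/\ell$ to each of $\ell\ge2$ holders. Every finite congestion game has a pure equilibrium [18]. Take one, and fix a player $i$.

Let $a$ be the weight seeded by its rivals. For a strategy of $i$, let $x$ be the weight of its unshared seeds, and let $y=R_i-x$. Put

$$D_0=a+m\varepsilon(1-a),\quad\kappa=\frac{1-m\varepsilon}{1-\varepsilon},\quad S=\frac{\kappa(y+\varepsilon(1-a))}{D_0},\quad E=\frac{\kappa(1-\varepsilon)x}{D_0}.$$

Then $0\le S\le1/2$ and $\kappa\pi_i=(S+E)/(1+E)$. The chosen strategy maximizes $U=S+\mu E$. The function $\phi(U)=\min\{U,\,U/(\mu+U)\}$ is increasing, so it suffices to prove

$$\phi(U)\le\frac{S+E}{1+E}\le\frac{\phi(U)}\mu.$$

For fixed $U$ the middle term is monotone in $E\in[0,U/\mu]$. Its endpoint values are $U$ and $U/(\mu+U)$, which gives the lower bound.

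The middle term is at most $S+E\le U/\mu$. The remaining inequality rearranges to

$$S(S+E)\le(1+E)\big(\tfrac{32}{63}S+\tfrac29E\big).$$

By convexity in $S$ it is enough to check $S=0$ and $S=1/2$. The first is trivial. The second is $6E\le1+56E^2$, which always holds. ∎

The triangle above, with $\varepsilon\to0$, shows that $9/7$ cannot be replaced by a constant below $9/8$.

### 3.2 The General Case

Proposition 2 of [12] obtains non-existence by stopping the dynamic early. The examples above persist however long it runs.

**Corollary 1.** *Take any profile shown to be unsafe in Proposition 2, and a sufficiently small $\varepsilon$. For some network and some $\alpha$, the NIG has no equilibrium for any $T\ge1$. There is also a loopless network on which, for every $\alpha$, it has no equilibrium for any sufficiently large $T$.*

*Proof.* Apply the two parts of Lemma 1. For the second, note that the absence of an equilibrium is witnessed by finitely many strict inequalities, and that utilities converge as $T\to\infty$. ∎

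## 4 Computational Properties of Best Response

We now return to an arbitrary horizon $T$. Given the network, a player's budget and the rivals' strategies, the task is to maximize that player's utility. All numerical data are rational. Write

$$\rho=1-1/e,\qquad\lambda=\varepsilon^{1/3}+\sqrt{m\varepsilon}.$$

We begin with the limit on what can be achieved. A *unique game* is a biregular bipartite graph whose edges carry bijections between the label sets of their endpoints. The Unique Games Conjecture [14] says that, for every $\zeta>0$ and a large enough constant number of labels, it is NP-hard to distinguish instances where a $1-\zeta$ fraction of the edges can be satisfied from those where at most a $\zeta$ fraction can. A proof appears in the recent preprint [17]. We state our result as a reduction, so it does not depend on that preprint.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. For every fixed $m$ and $\varepsilon$ with $\rho+C_0\lambda<1$, approximating a best response within $\rho+C_0\lambda$ is Unique-Games-hard. This holds for $T=1$ and $\alpha=1/2$, with the budgets part of the input.*

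The proof uses the following routine application of the method of Austrin and Mossel [2]. We claim no novelty for it, and give the argument for completeness.

**Lemma 3.** *Fix a prime $r\ge3$. Given a list of $(r+1)$-tuples of points and an integer $b$, it is Unique-Games-hard to distinguish these cases:*

- *some $b$ points meet at least a $1-2/r$ fraction of the tuples;*
- *any $b$ points meet at most a $\rho+3/r$ fraction.*

*Proof.* We use Mossel's theorem [16], in the form of [2, Theorem 2.5]. Let $\nu$ be a pairwise independent distribution on $\mathbb F_r^{r+1}$ with uniform marginals and full support. Then there are $d$ and $\theta>0$, independent of $R$, with the following property. Draw $x^0,\dots,x^r\in\mathbb F_r^R$ by sampling each of the $R$ coordinates independently from $\nu$. If all degree-$d$ influences of $g:\mathbb F_r^R\to[0,1]$ are below $\theta$, then

$$\Big|\mathbb E\prod_jg(x^j)-(\mathbb Eg)^{r+1}\Big|\le1/r.$$

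Degree-$d$ influences are convex in $g$, are at most one, and sum to at most $d$.

Define $\nu$ as follows. With probability $1/r$, draw a uniform vector. Otherwise evaluate $r+1$ pairwise linearly independent linear forms at a uniform point of $\mathbb F_r^2$. In the latter case some entry is zero.

Take a unique game with sides $U$ and $W$, labels $[R]$, and bijections $\phi_{uw}$ from the labels of $w$ to those of $u$. The points are $U\times\mathbb F_r^R$, and $b$ is a $1/r$ fraction of their number. To generate a tuple, choose a uniform $w\in W$, independent uniform neighbors $u_0,\dots,u_r$, and $x^0,\dots,x^r$ as above. Output the points $(u_j,x^j\circ\phi_{u_jw}^{-1})$. Listing the outcomes with multiplicity takes polynomial time.

Suppose a labeling $\ell$ satisfies a $1-1/(r(r+1))$ fraction of the edges. Then the $b$ points $(u,x)$ with $x_{\ell(u)}=0$ meet a tuple with probability at least $1-2/r$.

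Conversely, fix any $b$ points. Let $f_u(x)$ indicate that $(u,x)$ is not among them, and put $g_w(x)=\mathbb E_{u\sim w}f_u(x\circ\phi_{uw}^{-1})$. Suppose more than a $1/r$ fraction of the $g_w$ have a coordinate of degree-$d$ influence at least $\theta$. Label each such $w$ by that coordinate. By convexity, the corresponding coordinate has influence at least $\theta/2$ for at least a $\theta/2$ fraction of its neighbors. Each $f_u$ has at most $2d/\theta$ such coordinates, and we label $u$ by a random one. In expectation this satisfies at least a $\theta^2/(4dr)$ fraction of the edges.

For a unique game of smaller value, Mossel's theorem thus applies to all but a $1/r$ fraction of the $g_w$. By regularity and Jensen's inequality, the fraction of tuples missed is at least

$$\mathbb E_w(\mathbb Eg_w)^{r+1}-2/r\ge(1-1/r)^{r+1}-2/r\ge1/e-3/r.\qquad∎$$

*Proof of Proposition 4.* By taking $C_0$ large we may assume that $\lambda$ is small. Choose a prime $r\in[1/(2\lambda),1/\lambda]$. Then $\varepsilon\le r^{-3}$ and $m\varepsilon\le r^{-2}$.

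Given an instance of Lemma 3, create a node for each point, $N$ nodes for each tuple, and $rb$ *hubs*. The incoming weight of a hub is spread evenly over the non-hubs, and that of a point is spread evenly over the hubs. A tuple node spreads weight $2/r^2$ evenly over the hubs, and the rest evenly over its $r+1$ entries. This network is strongly connected. Every rival seeds all the hubs, and our player has budget $b$.

After one step, the hubs have total influence $r^{-2}$ on a tuple node, and each of its entries has influence at least $1/(4r)$. The node's total opinion of the rivals is at most $r^{-2}+m\varepsilon\le2r^{-2}$. So if our player seeds an entry, its share at that node is at least $1-8/r$.

If our player seeds neither the node nor an entry, the node's opinion of it is at most $r^{-3}+\varepsilon\le2r^{-3}$. The total opinion there is at least $r^{-2}$, so the share is at most $2/r$.

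Choose $N$ so that the points, the hubs and any $b$ tuple nodes together form at most a $1/r$ fraction of the network. The optimal utility is at least $1-11/r$ in the first case of Lemma 3, and at most $\rho+6/r$ in the second. The ratio of these bounds is $\rho+O(\lambda)$. ∎

The main result of this section matches this bound up to the constant.

**Proposition 5.** *For every NIG with $0<\varepsilon\le1/(2m)$, a randomized algorithm finds a strategy whose utility is at least*

$$1-\frac1e+\frac{\varepsilon^{1/3}+\sqrt{m\varepsilon}}{2400}$$

*times that of a best response. It succeeds with probability at least $1-2^{-n}$, and runs in time polynomial in the input size, $T$ and $1/\varepsilon$.*

*Proof.* We write the utility as a coverage function whose sets come from a race between exponential clocks. We then show that such sets avoid the worst case of the standard linear relaxation.

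**Step 1: a coverage representation.** Fix a node $v$, and let $c$ be row $v$ of $\Gamma^T$. Let $O$ be the set of nodes seeded by rivals, and $k_u$ the number of rivals holding $u$. Put

$$a=\sum_{u\in O}c_u,\qquad A=a+m\eta,\qquad L=\frac{1-a}A,\qquad K=\frac{(1+m\eta)(A-\eta)}A.$$

For a strategy $S$, let $x=\sum_{u\in S\setminus O}c_u$ and $y=\sum_{u\in S\cap O}c_u/(k_u+1)$. Then $1-p_i=(A-\eta-y)/(A+x)$. By (1), our player's share at $v$ is

$$g_v(S)=\eta L+K\left[1-\Big(1-\frac y{A-\eta}\Big)\frac1{1+x/A}\right].$$

Define a random set $Q$ as follows. At time zero at most one node of $O$ *arrives*, node $u$ being chosen with probability $c_u/((k_u+1)(A-\eta))$. These probabilities sum to at most $1/2$. Independently, each $u\notin O$ arrives at an exponential time of rate $c_u/A$. These rates sum to $L$. Let $Q_t$ be the set of nodes that have arrived by time $t$. Let $\tau$ be an independent exponential time of rate one, and put $Q=Q_\tau$.

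The probability that $\tau$ precedes all arrivals from $S\setminus O$ is $1/(1+x/A)$. Hence

$$g_v(S)=\eta L+K\Pr[Q\cap S\ne\emptyset].\tag{4}$$

We will also use

$$K\le1+m\eta=\eta/\varepsilon\le2,\qquad1+L=\frac{1+m\eta}A\le\frac1{m\varepsilon}.\tag{5}$$

**Step 2: a rounding inequality.** Let $\delta=(1+L)^{-1/2}$. For $z\in[0,1]^V$ write $z(B)=\sum_{u\in B}z_u$. We claim that

$$\mathbb E\Big[1-\prod_{u\in Q}(1-z_u)\Big]\ge\Big(\rho+\frac\delta{600}\Big)\,\mathbb E\min\{1,z(Q)\}.\tag{6}$$

Put $\Delta(B)=1-\prod_{u\in B}(1-z_u)-\rho\min\{1,z(B)\}$. The inequality $1-t\le e^{-t-t^2/2}$ on $[0,1]$ and the concavity of $1-e^{-t}-\rho t$ show that $\Delta(B)\ge0$, and also that

- (a) $\Delta(B)\ge z(B)/4$ if $z(B)\le1/4$;
- (b) $\Delta(B)\ge1/20$ if $1/4\le z(B)\le3/4$;
- (c) $\Delta(B)\ge e^{-1}(1-e^{-\delta/64})$ if $\sum_{u\in B}z_u^2\ge\delta/32$.

Let $\sigma$ be the first time at which $z(Q_t)\ge1/4$, with $\sigma=\infty$ if there is none. On the event $\tau<\sigma$, (a) gives the required gain. It remains to show that

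$$\mathbb E\big[\Delta(Q)\mathbf 1[\tau\ge\sigma]\big]\ge\frac\delta{600}\Pr[\tau\ge\sigma].\tag{7}$$

Call $u$ *light* if $z_u\le\delta/8$. Condition on the arrivals up to a finite $\sigma$. By memorylessness, the light nodes arriving in $(\sigma,\sigma+\delta/2]$ have expected $z$-mass at most $L(\delta/2)(\delta/8)\le1/16$. So with conditional probability at least $1/2$ their mass is at most $1/8$.

Fix all the arrivals, and suppose that this event occurs. There are two possibilities.

If $z(Q_{\sigma+\delta/2})\le3/4$, then (b) applies whenever $\tau\in[\sigma,\sigma+\delta/2]$. This has probability $e^{-\sigma}(1-e^{-\delta/2})$.

Otherwise, note that only one node arrives at time $\sigma$, almost surely. The light nodes of $Q_{\sigma+\delta/2}$ therefore have mass at most $1/4+1/8+1/8=1/2$. Its other nodes have mass more than $1/4$, so their squares sum to at least $\delta/32$. Thus (c) applies whenever $\tau\ge\sigma+\delta/2$. This has probability at least $e^{-\sigma-1/2}$.

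For $0<\delta\le1$, both $(1-e^{-\delta/2})/20$ and $e^{-3/2}(1-e^{-\delta/64})$ are at least $\delta/300$. So the left side of (7) is at least $\frac12\cdot\frac\delta{300}\,\mathbb Ee^{-\sigma}$. Since $\mathbb Ee^{-\sigma}=\Pr[\tau\ge\sigma]$, this proves (7), and hence (6).

**Step 3: the background opinion.** Let $\mu=\mathbb E\min\{1,z(Q)\}$, and define

$$F_v(z)=\eta L+K\,\mathbb E\Big[1-\prod_{u\in Q}(1-z_u)\Big],\qquad U_v(z)=\eta L+K\mu.$$

By (5), $\eta L\ge K\mu\varepsilon L$. Together with (6), this gives

$$F_v-\rho U_v\ge\frac{\eta L}e+\frac{K\mu\delta}{600}\ge\frac{\eta L}6+\frac{K\mu(\varepsilon L+\delta)}{600}.$$

Also by (5), $\delta\ge\sqrt{m\varepsilon}\ge\varepsilon$. If $\delta<\varepsilon^{1/3}$, then $\varepsilon L>\varepsilon^{1/3}-\varepsilon$. In all cases, therefore,

$$\varepsilon L+\delta\ge\max\{\varepsilon^{1/3},\sqrt{m\varepsilon}\}\ge\lambda/2.$$

Let $F$ and $U$ be the averages of $F_v$ and $U_v$ over all nodes $v$. We have shown that

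$$F(z)\ge\rho'U(z)\quad\text{for all }z\in[0,1]^V,\qquad\text{where }\rho'=\rho+\lambda/1200.\tag{8}$$

By (4), both $F$ and $U$ equal the utility at integral points.

**Step 4: the algorithm.** Let $\xi=\lambda/(9600mn)$. For each $v$, draw $O(n\xi^{-2}\log(n/\xi))$ independent copies of $Q$. Only the order of the clocks matters, and it can be generated by repeatedly choosing a remaining clock with probability proportional to its rate. Let $\widehat F$ and $\widehat U$ be the empirical versions of $F$ and $U$.

Since $K\le2$, both $U$ and $\widehat U$ are $2$-Lipschitz in the $\ell_1$ norm. Apply Hoeffding's inequality and a union bound over a grid of mesh $\xi/(8n)$. With probability at least $1-2^{-n}$, we get $|\widehat U-U|\le\xi$ on the whole cube. Then $|\widehat F-F|\le\xi$ at integral points, and so everywhere, by multilinearity.

Maximize $\widehat U(z)$ over $z\in[0,1]^V$ with $z(V)\le b_i$. This is a linear program. For an explicit weighted coverage function, pipage rounding [1] turns such a $z$, in polynomial time, into a set of size at most $b_i$ whose value is at least the multilinear extension at $z$. We thus obtain $S$ with $\widehat F(\mathbf 1_S)\ge\widehat F(z)$. Writing $\mathrm{OPT}$ for the optimal utility, (8) gives

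$$\pi_i(S)\ge F(z)-2\xi\ge\rho'U(z)-2\xi\ge\rho'\,\mathrm{OPT}-4\xi.$$

Finally, some column of $\Gamma^T$ sums to at least one. Seeding the corresponding node earns at least $1/(mn)$, because every node's total opinion is at most one. Hence $4\xi\le\lambda\,\mathrm{OPT}/2400$, and the proposition follows. ∎

## 5 Discussion and Future Work

Consensus does not by itself stabilize competitive seeding. If players maximized $R_i$, they would be playing an equal-sharing congestion game, where a potential function guarantees an equilibrium [18, 8]. With relative utilities, the value of an uncontested node falls as a player's share rises. Propositions 1 and 2 show how little of the guarantee survives. With equal budgets, for instance, it holds exactly when there are two players or one seed each. Grabisch et al. [11] also find that pure equilibria depend on the network, in a different DeGroot game where two stubborn agents each form one link.

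The factor $1-1/e$ for competitive best responses goes back to Bharathi, Kempe and Salek [4]. Better factors are known for submodular functions of bounded curvature [19], and for sums of concave functions of counts or linear forms [3, 15]. The NIG share at a node depends on two linear forms, and its saturation is controlled by the rivals.

Several ingredients of our algorithm are standard. The relaxation and rounding are due to Ageev and Sviridenko [1]. The exponential race is the usual representation of proportional choice, and sampling covering sets is familiar from influence maximization [5]. The new part is inequality (6) and its balance against the background opinion, which Proposition 4 shows to be of the right order.

Three questions remain open. We have not classified unequal budgets with $b_2\ge2$ for three, four or five players. The best factor in Proposition 3 lies between $9/8$ and $9/7$. Finally, we did not optimize the constants in Section 4, and it would be interesting to find the exact coefficient of $\varepsilon^{1/3}$ for fixed $m$.
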